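\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{One Convex Function: A Short Proof that\\
Retain Sensitivity Suffices for Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified unlearning asks that a model from which data have been deleted be
hard to distinguish from one retrained on the remaining data. Heinzler, Malihi
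and Sanyal proved that Gaussian noise of scale
$\RS(R)\sqrt{2\log(1.25/\delta)}/\eps$ achieves this for all
$\eps,\delta\in(0,1)$, where $\RS(R)$ is the \emph{retain sensitivity} at the
retain set $R$. Their proof invokes the Gaussian mechanism theorem of
differential privacy, which contains all of the analysis. We give a
self-contained proof of a few lines, with the same constant and on the whole
parameter range. After an explicit reweighting, the probability of any fixed
event is convex along the line through the two noiseless outputs, and the
certificate follows because this function lies below one of its chords. The
proof uses no privacy loss variable, tail bound or divergence, and it evaluates
no integral.
\end{abstract}

\section{Introduction}

When records must be removed from a trained model, retraining settles the
matter but may cost too much. \emph{Certified machine unlearning}
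\cite{guo,sekhari} permits a cheaper update, provided that its output is
$(\eps,\delta)$-indistinguishable from the result of training on the retain set
$R$ alone. The usual method adds Gaussian noise to hide the error of the update.

In \emph{differential privacy} (DP), such noise is normally scaled to a worst
case over all datasets. Heinzler, Malihi and Sanyal \cite{hms} observed that
unlearning needs less. The two runs being compared share $R$, so the noise may
depend on $R$, and it only has to cover the worst deletion that leaves $R$
behind. Their main theorem \cite[Theorem~2.8]{hms} states that calibration to
this \emph{retain sensitivity} is sufficient.

That observation reduces the theorem to comparing two Gaussians with equal
covariance. For the comparison, \cite{hms} cites the Gaussian mechanism theorem
\cite[Theorem~A.1]{dr}, so a complete proof has to include a proof of that
result. This raises a question:
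\begin{center}
\emph{How much does one need to know about Gaussians to certify unlearning?}
\end{center}
It is enough to know the leading coefficient of the quadratic in the exponent
of the density.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:retain} we prove the sufficiency theorem at full
strength from the definitions. The proof consists of one convex function and
its values at three points. It treats all dimensions and all admissible
$(\eps,\delta)$ at once.
\item In Section~\ref{sec:uses} we deduce the passive certificate. With other
parameters, the same function also gives the calibration that \cite{hms} takes
from \cite{bs} for Descent-to-Delete. Both calibrations hold for any noise
whose negative log-density has at most the curvature of the Gaussian.
\end{itemize}

\subsection{Related work}

Retain sensitivity, the theorem, and the reduction to a common noise law are
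due to \cite{hms}. What we replace is the comparison of the two Gaussians. The
earlier proofs of it that we know follow one of three routes, all based on the
\emph{privacy loss}, the log-likelihood ratio of the two outputs.
Appendix~\ref{app:related} lists the steps that each route requires.

The \emph{tail bound} route discards the outputs of large privacy loss and
estimates their probability \cite{dr,lp,vinterbo}; see \cite{dk} for a recent
instance in unlearning. Vinterbo \cite[Section~4]{vinterbo} noted that the
two-sided tail condition behind \cite[Theorem~A.1]{dr} fails at
$\eps=\delta=0.97$. The theorem is true there, but that argument does not reach
the whole range. The \emph{exact} route expresses the optimal $\delta$ through
the Gaussian distribution function \cite{bw,steinke}. The \emph{R\'enyi} route
computes an exponential moment of the privacy loss \cite{bs,mironov} and then
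applies a conversion theorem \cite{asoodeh,cks}.

The R\'enyi route is the closest to ours. Our third point is the mean of the
Gaussian that appears on completing the square in that moment, and our chord
bound is a slightly weaker form of the bound of Canonne, Kamath and Steinke
\cite[Corollary~13]{cks}. Convexity takes the place of both the moment
computation and the conversion theorem.

The convexity itself is classical. It is a weak form of the semi-log-convexity
of Gaussian averages, which is central to the work of Eldan and Lee \cite{el}.
Zou \cite{zou} recently used semi-log-convexity of functions bounded by $1$ to
control logarithmic slopes in pure DP query release. Our contribution is the
direct derivation of the $(\eps,\delta)$ inequality from a chord, which we have
not seen elsewhere.

\section{Retain Sensitivity}\label{sec:retain}

\subsection{Preliminaries and Background}

We work in the setting of \cite{hms}. Datasets are finite samples, and
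$R\cup U$ is the sample $R$ with the records of $U$ added. A deterministic
learner $\cA$ is run on $S=R\cup U$. The unlearning algorithm $\bar\cA$
receives the request $U$, the model $\cA(S)$ and the full dataset $S$. It
applies a deterministic update $\bar\cA_0$ with values in $\R^d$ and adds
independent noise $\nu$:
\[
\bar\cA(U,\cA(R\cup U),R\cup U)=\mu(R,U)+\nu,
\qquad
\mu(R,U):=\bar\cA_0(U,\cA(R\cup U),R\cup U).
\]
Retraining is the case $U=\emptyset$. The norm $\|\cdot\|$ is Euclidean, and
logarithms are natural.

\begin{definition}[$(\eps,\delta)$-Unlearning \cite{sekhari,hms}]
Fix $n,m\ge1$. The pair $(\cA,\bar\cA)$ satisfies
\emph{$(\eps,\delta)$-unlearning} if the following holds whenever $|U|\le m$
and $|R|+|U|=n+m$. Let $X,X'$ be the outputs
$\bar\cA(U,\cA(R\cup U),R\cup U)$ and $\bar\cA(\emptyset,\cA(R),R)$, in either
order. Then
\[
\Pr[X\in W]\le e^{\eps}\Pr[X'\in W]+\delta
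\qquad\text{for every measurable }W\subseteq\R^d .
\]
\end{definition}

\begin{definition}[Retain Sensitivity for Unlearning \cite{hms}]
The \emph{retain sensitivity} of $(\cA,\bar\cA)$ at $R$ is
\[
\RS(R)=\RS^{(m)}_{(\cA,\bar\cA)}(R)
:=\sup_{|Z|\le m}\|\mu(R,Z)-\mu(R,\emptyset)\|.
\]
\end{definition}

We take $\RS(R)$ to be finite, as it must be for the noise below to be defined.
Since $\bar\cA$ can compute $R=S\setminus U$ from its input, it can use a noise
scale $\sigma(R)$ that depends on the retain set.

\subsection{Unlearning using Retain Sensitivity}

The idea is to slide the centre of the noise along the line through the two
noiseless outputs, which we place at $s=-1$ and $s=0$. We multiply the
probability of an event by a weight that equals $e^\eps$ at $s=-1$, equals $1$
at $s=0$, and has enough curvature to cancel that of the Gaussian. Further
along the line this weight falls to about $\delta$, and there it is enough to
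bound the probability by $1$.

Theorem~2.8 of \cite{hms} is the following statement with $\eps<1$ and with
equality in the condition on $\sigma(R)$.

\begin{theorem}[Sufficiency]\label{thm:main}
Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $c=\sqrt{2\log(1.25/\delta)}$. Suppose
that, whenever the retain set is $R$, the algorithm $\bar\cA$ adds noise
$\nu\sim\cN(0,\sigma(R)^2I_d)$ with $\sigma(R)\ge c\,\RS(R)/\eps$. Then
$(\cA,\bar\cA)$ satisfies $(\eps,\delta)$-unlearning.
\end{theorem}

\begin{proof}
Fix $R$, $U$ and $W$. Let $\mu,\mu'$ be $\mu(R,U),\mu(R,\emptyset)$ in either
order, and put $v=\mu-\mu'$. Both runs retain $R$, so both use
$\sigma=\sigma(R)$, and $\|v\|\le\RS(R)\le\eps\sigma/c$. If $\sigma=0$, the
outputs coincide. Otherwise put $\rho=\eps^2/(2c^2)$ and, for $s\in\R$,
\begin{equation}\label{eq:g}
\begin{aligned}
g(s)&:=e^{\rho s(s+1)-\eps s}\,\Pr[\mu+sv+\nu\in W]\\
&\phantom{:}=(2\pi\sigma^2)^{-d/2}\int_W
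\exp\Bigl(\rho s(s+1)-\eps s-\frac{\|x-\mu-sv\|^2}{2\sigma^2}\Bigr)\,dx .
\end{aligned}
\end{equation}
For each $x$, the exponent is a quadratic in $s$ whose $s^2$-coefficient is
$\rho-\|v\|^2/(2\sigma^2)\ge0$. Hence the integrand is convex in $s$, and so is
$g$. Therefore, for every $t>0$,
\begin{equation}\label{eq:chord}
\Pr[\mu+\nu\in W]=g(0)\le\frac{t\,g(-1)+g(t)}{1+t}
\le e^{\eps}\Pr[\mu'+\nu\in W]+\frac{g(t)}{1+t}.
\end{equation}
Take $t=c^2/\eps$, so that $\rho t=\eps/2$. A probability is at most $1$, so
\[
g(t)\le e^{\eps(t+1)/2-\eps t}=e^{\eps/2}e^{-c^2/2}
\le\tfrac45\sqrt e\,\delta<\tfrac75\,\delta,
\qquad\text{while}\qquad
1+t\ge1+2\log\tfrac54\ge\tfrac75 .
\]
Here we used $e<49/16$ and $\log y\ge1-1/y$. Thus the last term of
\eqref{eq:chord} is less than $\delta$.
\end{proof}

\begin{remark}[Necessity of a numerical step]
Any proof has to use the size of the constant $1.25$, because the statement is
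false with $1$ in its place. To see this, take $d=1$, $\sigma=1$,
$\mu=-\mu'=\eps/(2c)$ and $W=(0,\infty)$. By the usual Gaussian tail bound,
\[
\Pr[\mu+\nu\in W]-e^\eps\Pr[\mu'+\nu\in W]
=1-(1+e^\eps)\Pr\bigl[\nu>\tfrac{\eps}{2c}\bigr]
\ge1-(1+e^\eps)e^{-\eps^2/(8c^2)}.
\]
For fixed $\eps$ and small $c>0$, this exceeds $e^{-c^2/2}$, which is what
$\delta$ would then be.
\end{remark}

\section{Passive and Active Unlearning}\label{sec:uses}

Theorem~\ref{thm:main} allows $\RS(R)$ to be replaced by any upper bound that
depends only on $R$. This is the form needed for the problem-specific
sensitivity bounds of \cite{hms}, which we do not revisit. We record the two
other general certificates used there.

A \emph{passive} algorithm makes no update before adding noise, so
$\mu(R,U)=\cA(R\cup U)$. In this case the theorem reads as follows.

\begin{corollary}[Passive unlearning]
Let $\eps\in(0,1]$ and $\delta\in(0,1)$. Releasing $\cA(R\cup U)+\nu$ with
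$\nu\sim\cN(0,\sigma(R)^2I_d)$ satisfies $(\eps,\delta)$-unlearning if, for
every $R$,
\[
\sigma(R)\ge\frac{\sqrt{2\log(1.25/\delta)}}{\eps}\,
\sup_{|Z|\le m}\|\cA(R\cup Z)-\cA(R)\| .
\]
\end{corollary}

For the \emph{active} algorithm Descent-to-Delete \cite{neel}, the analysis in
\cite{hms} uses a calibration of Bun and Steinke \cite{bs} that is valid for
every $\eps>0$. It too follows from \eqref{eq:chord}.

\begin{corollary}[Calibration for every $\eps$]\label{cor:alleps}
Let $\eps>0$ and $\delta\in(0,1)$, and put $\ell=\sqrt{2\log(1/\delta)}$ and
$b=\sqrt{\ell^2+2\eps}-\ell$. If $\bar\cA$ adds noise $\cN(0,\sigma(R)^2I_d)$
with $\RS(R)\le b\,\sigma(R)$ for every $R$, then $(\cA,\bar\cA)$ satisfies
$(\eps,\delta)$-unlearning.
\end{corollary}

\begin{proof}
Follow the proof of Theorem~\ref{thm:main} with $\rho=b^2/2$ and $t=\ell/b$.
Since $\|v\|\le b\sigma$, the function $g$ is again convex and
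\eqref{eq:chord} holds. Now $\eps=\rho+b\ell$, so
$g(t)\le e^{\rho t^2-b\ell t}=e^{-\ell^2/2}=\delta$.
\end{proof}

\begin{remark}[Other noise and other norms]
Measure $\RS(R)$ in any norm $\|\cdot\|$ on $\R^d$, and let $\sigma(R)>0$.
Replace the Gaussian by noise with density $e^{-V_R}$, where
$V_R\in C^2(\R^d)$ satisfies
\[
u^\top\nabla^2V_R(y)\,u\le\|u\|^2/\sigma(R)^2
\qquad\text{for all }u,y\in\R^d .
\]
The exponent in \eqref{eq:g} becomes $\rho s(s+1)-\eps s-V_R(x-\mu-sv)$. Its
second derivative in $s$ is at least $2\rho-\|v\|^2/\sigma^2\ge0$. The density
was used nowhere else, so Theorem~\ref{thm:main} and
Corollary~\ref{cor:alleps} hold with the same constants. The noise need not be
symmetric or log-concave. Altschuler and Chewi \cite{ac} obtain related R\'enyi
bounds for shifts from two-sided Hessian bounds, by way of the Langevin
diffusion.
\end{remark}

\section{Discussion and Conclusion}

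The sufficiency of retain sensitivity rests on two facts. The first, due to
\cite{hms}, is that unlearning and retraining can use the same noise law. The
second is that the curvature of the negative log-density of this law is bounded
above, which makes $g$ convex. The terms $e^\eps$ and $\delta$ of the
certificate then come from the two ends of a chord.

The gain is in the proof: the noise level is the same as in \cite{hms}. When
the smallest possible Gaussian noise is wanted, the exact calibration of
\cite{bw} remains the right tool.

\begin{thebibliography}{99}

\bibitem{ac} J.~M. Altschuler and S.~Chewi. Shifted composition II: Shift
Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

\bibitem{asoodeh} S.~Asoodeh, J.~Liao, F.~P. Calmon, O.~Kosut and L.~Sankar. A
better bound gives a hundred rounds: Enhanced privacy guarantees via
$f$-divergences. In \emph{ISIT}, 2020.

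\bibitem{bw} B.~Balle and Y.-X. Wang. Improving the Gaussian mechanism for
differential privacy: Analytical calibration and optimal denoising. In
\emph{ICML}, 2018. arXiv:1805.06530.

\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy:
Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
arXiv:1605.02065.

\bibitem{cks} C.~L. Canonne, G.~Kamath and T.~Steinke. The discrete Gaussian
for differential privacy. In \emph{NeurIPS}, 2020. Numbering as in
arXiv:2004.00010.

\bibitem{dk} N.~Doikov and A.~Koloskova. On optimization complexity of
second-order certified unlearning. arXiv:2607.20192, 2026.

\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential
privacy. \emph{Foundations and Trends in Theoretical Computer Science},
9(3--4):211--407, 2014.

\bibitem{el} R.~Eldan and J.~R. Lee. Regularization under diffusion and
anticoncentration of the information content. \emph{Duke Mathematical Journal},
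167:969--993, 2018.

\bibitem{guo} C.~Guo, T.~Goldstein, A.~Hannun and L.~van der Maaten. Certified
data removal from machine learning models. In \emph{ICML}, 2020.

\bibitem{hms} C.~Heinzler, K.~Malihi and A.~Sanyal. Less noise, same
certificate: Retain sensitivity for unlearning. arXiv:2603.03172, 2026.

\bibitem{lp} J.~Le Ny and G.~J. Pappas. Differentially private filtering.
\emph{IEEE Transactions on Automatic Control}, 59(2):341--354, 2014.

\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. In \emph{CSF},
2017.

\bibitem{neel} S.~Neel, A.~Roth and S.~Sharifi-Malvajerdi. Descent-to-Delete:
Gradient-based methods for machine unlearning. In \emph{ALT}, 2021.

\bibitem{sekhari} A.~Sekhari, J.~Acharya, G.~Kamath and A.~T. Suresh. Remember
what you want to forget: Algorithms for machine unlearning. In \emph{NeurIPS},
2021.

\bibitem{steinke} T.~Steinke. Composition of differential privacy \& privacy
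amplification by subsampling. arXiv:2210.00597, 2022.

\bibitem{vinterbo} S.~A. Vinterbo. A closed form scale bound for the
$(\epsilon,\delta)$-differentially private Gaussian mechanism valid for all
privacy regimes. arXiv:2012.10523, 2020.

\bibitem{zou} Z.~Zou. Pure differentially private query release via Laplace
input smoothing. arXiv:2611.04721, 2026.

\end{thebibliography}

\appendix
\section{Appendix: Related Work}\label{app:related}

We list what each earlier route must establish in order to give
Theorem~\ref{thm:main} without citations. Nothing here is used in our proofs.
Write $L$ for the privacy loss and $a=\|v\|/\sigma\le\eps/c$, and keep
$\rho=\eps^2/(2c^2)$ and $t=c^2/\eps$. Every route, ours included, begins with
the common noise law and ends with arithmetic involving $1.25$. They differ in
the steps between.

\medskip
\noindent\textbf{Tail bounds.} The most economical version is one-sided
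\cite{lp,vinterbo}. It shows that $L\sim\cN(a^2/2,a^2)$, splits each event to
show that $\Pr[L>\eps]\le\delta$ suffices, and passes to the largest $a$. It
then bounds the standard Gaussian tail at $\tau=c-\eps/(2c)$. The Chernoff
bound
\[
e^{-\tau^2/2}=\tfrac45\,\delta\,e^{\eps/2-\eps^2/(8c^2)}
\]
exceeds $\delta$ when $\eps$ is near $1$ and $\delta$ is small, so a sharper
estimate such as $\frac12e^{-\tau^2/2}$ has to be proved. That estimate requires
$\tau\ge0$. The range $\delta>1.25\,e^{-\eps/4}$, where $\tau<0$, needs a
separate argument.

\medskip
\noindent\textbf{The exact formula.} This route \cite{bw,steinke} finds the law
of $L$, identifies the worst event, and proves monotonicity in $a$. The optimal
$\delta$ at $a=\eps/c$ is then
$\Phi(-c+\frac{\eps}{2c})-e^\eps\Phi(-c-\frac{\eps}{2c})$, where $\Phi$ is the
standard Gaussian distribution function. An estimate for $\Phi$ is still needed
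to reach the stated constant.

\medskip
\noindent\textbf{R\'enyi divergence.} This route evaluates the Gaussian
integral $\mathbb{E}\,e^{tL}=e^{t(t+1)a^2/2}$ \cite{bs,mironov}. It shows that
the optimal $\delta$ equals $\mathbb{E}\max\{0,1-e^{\eps-L}\}$
\cite[Lemma~9]{cks}, and bounds the function inside this expectation by a
multiple of $e^{tL}$ \cite[Proposition~12]{cks}. The resulting bound is
\[
\Bigl(\frac{t}{1+t}\Bigr)^{t}\cdot\frac{e^{\rho t(t+1)-\eps t}}{1+t}.
\]
The first factor lies between $1/e$ and $1$, and the theorem does not need it.
The second factor is exactly what \eqref{eq:chord} gives.

\medskip
In the proof of Theorem~\ref{thm:main}, the steps of any one of these routes
are replaced by checking the sign of one coefficient and applying the
definition of convexity.

\end{document}
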